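\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dtv}{d_{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
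\newtheorem{assumptions}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[A sharp Bernstein-von Mises theorem for nonlinear inverse problems]{A Sharp Bernstein-von Mises Theorem for High Dimensional Nonlinear Bayesian Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the optimal growth condition in the Bernstein-von Mises theorem of Y.~Lu for nonlinear inverse problems with $d$ unknowns, noise level $n^{-1/2}$ and degree of ill-posedness $\sigma$. Lu bounded the total variation error by $\sigma^2d^{3/2}\log(d\sigma)/\sqrt n$. Without adding any smoothness, we bound it by $\sigma\tau/\sqrt n$, where $\tau\le d\sigma$ is the larger of $\sigma$ and the nuclear norm of the inverse Jacobian. This rate is attained for every dimension, noise level and spectrum. For Lu's inverse medium problem we lower the requirement $n\gg d^6\log^2d$ to the sharp condition $n\gg d^3$. With a uniform prior and an explicit correction of the centre, asymptotic normality persists down to an explicit constant times $d^2\log d$. Below that constant, the posterior is asymptotically singular to every Gaussian measure.
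\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Aim}
A Bernstein-von Mises (BvM) theorem compares a posterior distribution with a normal distribution whose covariance is the inverse Fisher information. In regular models of fixed dimension the two merge in total variation \cite{V98}. When the model is a discretised inverse problem, refining the discretisation increases the dimension and makes the Fisher information degenerate. One then needs to know how small the noise must be for the normal approximation to survive.

Lu \cite{Lu17} studied this question for the model $Y_n=G(f)+n^{-1/2}\eta$ in $\R^d$. Here $\eta$ is standard normal, and $G$ is a nonlinear map whose inverse Jacobian has norm at most $\sigma=\sigma(d)$. His main theorem \cite[Theorem 2.5]{Lu17} bounds the total variation error, in probability, by a multiple of
\begin{equation}\label{eq:lu}
\sigma^2(\log d+\log\sigma)\sqrt{d^3/n}.
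\end{equation}
He suggested that the sharp growth condition might be $\sigma^2\sqrt{d^3/n}\to0$ \cite[Remark 2.8]{Lu17}. Our aim is to determine the sharp condition, both for his class of problems and for the elliptic problem to which he applied the theorem.

\subsection{Relevant Literature and Contribution}
The factor $\sqrt{d^3/n}$ in \eqref{eq:lu} goes back to Ghosal \cite{G99,G00}. It also appears in the estimates of Helin and Kretschmann \cite{HK22} for the Laplace approximation in nonlinear inverse problems. For smooth posteriors it has since been reduced to $d/\sqrt n$, up to model-dependent coefficients, by Kasprzak, Giordano and Broderick \cite{KGB} and by Katsevich \cite{K23,K25}. Lower bounds are given in \cite{K23}, and BvM theorems for generalised linear and multinomial models in \cite{K25}. Katsevich and Spokoiny \cite{KS25} unified bounds of this kind as the product of a third-derivative norm and an effective dimension, and applied the result to generalised linear inverse problems. Higher order expansions beyond the range $d^2\ll n$ are developed in \cite{KK26}.

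These works are the closest to ours. In the Fisher metric they lead one to expect the rate $d\sigma^2/\sqrt n$ for a smooth version of Lu's model. They need at least a Lipschitz bound on the Hessian of the log posterior, however. Under Lu's assumptions $G$ need not be twice differentiable, and the posterior need be neither log-concave nor continuous. In a different direction, Nickl \cite{N20} and Monard, Nickl and Paternain \cite{MNP21} proved infinite dimensional BvM theorems for the Schr\"odinger equation with regularising priors. Those theorems concern weak topologies or smooth functionals rather than total variation.

We prove three results.
\begin{enumerate}
\item Let $s_1\ge\dots\ge s_d$ be the singular values of the inverse Jacobian at the truth. Under Lu's assumptions, the expected total variation error is at most a constant times
\[
\delta_n=n^{-1/2}\,\sigma\max\{\sigma,\ s_1+\dots+s_d\}
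\]
(Theorem \ref{thm:main}). This never exceeds $d\sigma^2/\sqrt n$, so the condition suggested in \cite{Lu17} is not the sharp one. For severely ill-posed problems $\delta_n$ is smaller than $d\sigma^2/\sqrt n$ by a power of $d$, and it can be of order $\sigma^2/\sqrt n$.
\item The rate $\min\{1,\delta_n\}$ is attained for all $d$, $n$ and $s_1\ge\dots\ge s_d\ge1$. For the usual mildly and severely ill-posed spectra it cannot be improved by choosing any other Gaussian approximation (Theorem \ref{thm:lower}).
\item For the inverse medium problem, \cite[Theorem 4.4]{Lu17} states the BvM theorem for $n\gg d^6\log^2d$. We show that the sharp condition is $n\gg d^3$. For the uniform prior we identify the obstruction as an explicit bias. Once it is removed, there is a transition at an explicit value $n_c\asymp d^2\log d$. The posterior is asymptotically normal for $n\ge(1+\alpha)n_c$ and asymptotically singular to all Gaussian measures for $n\le(1-\alpha)n_c$, for every $\alpha\in(0,1)$ (Theorem \ref{thm:medium} and Corollary \ref{cor:medium}).
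\end{enumerate}

Our proofs use $G(f)$ as a coordinate. This change of variables is familiar: related ones underlie randomize-then-optimize sampling \cite{BSHL14} and are discussed in \cite{S19}, and the explicit inversion formula for the Schr\"odinger equation is exploited in \cite{KSV24}. We also use the cancellation between a Jacobian determinant and a Gaussian divergence on which Ramer's theorem \cite{R74} rests. Together, these devices let us replace uniform bounds on a Taylor remainder by mean square bounds.

\subsection{Structure}
Section \ref{sec:setup} contains the assumptions and the general upper and lower bounds. These are proved in Section \ref{sec:proof}. The inverse medium problem is treated in Section \ref{sec:appl}.

\subsection{Notations}
The Euclidean norm is $|\cdot|$. The operator, Hilbert-Schmidt and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_*$, and $\|\cdot\|_1$ is the norm of $L^1(\R^d)$. We put $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and identify densities with measures. The normal law is $\Nor(m,\bSig)$, and $\Phi$ is the standard normal distribution function. We write $\gamma_\eta=\Nor(\eta,\bI)$, with density $\phi_\eta$. Throughout, $\xi$ is a standard normal vector independent of the noise $\eta$, and
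\[
V=\eta+\xi\sim\Nor(0,2\bI),\qquad\text{so that}\qquad \E\int F\,d\gamma_\eta=\E F(V).
\]
Positive constants $c,C$ may change from line to line and never depend on $d$ or $n$. The relation $a\asymp b$ means $ca\le b\le Ca$.

\section{Set-up}\label{sec:setup}
We observe
\begin{equation}\label{eq:model}
Y_n=G(f_0)+n^{-1/2}\eta,\qquad\eta\sim\Nor(0,\bI_d),
\end{equation}
where $G:\R^d\to\R^d$ and $f_0$ belongs to a compact set $\F\subset\R^d$. The prior has Lebesgue density $\pi$. All of these objects, and the number $\sigma$ below, may depend on $d$ and on $n>0$. Only the constant $M\ge1$ is fixed.

\begin{assumptions}\label{as:G}
The map $G$ is differentiable at each point of $\F$, and for all $f,f_1,f_2\in\F$:
\begin{itemize}
\item[(A1)] $\|\nabla G(f)\|\le M$ and $\|\nabla G(f)^{-1}\|\le\sigma$;
\item[(A2)] $M^{-1}|G(f_1)-G(f_2)|\le|f_1-f_2|\le M\sigma|G(f_1)-G(f_2)|$;
\item[(A3)] $|G(f_1)-G(f_2)-\nabla G(f_2)(f_1-f_2)|\le M|f_1-f_2|^2$.
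\end{itemize}
\end{assumptions}

\begin{assumptions}\label{as:prior}
The prior satisfies the following.
\begin{itemize}
\item[(i)] It is supported on $\F$, and $\F$ contains the ball $\{|f-f_0|\le1/M\}$.
\item[(ii)] $\log(\pi(f)/\pi(f_0))\le Md$ for $f\in\F$.
\item[(iii)] $|\log(\pi(f)/\pi(f_0))|\le M\sqrt d\,|f-f_0|$ for $|f-f_0|\le1/M$.
\end{itemize}
\end{assumptions}

\begin{rem}
These are Assumptions 2.1 and 2.3 of \cite{Lu17}, with the constants merged into $M$. We need (iii) only on a ball of fixed radius, whereas it is imposed there on balls of radius proportional to $\sqrt d$. We have also stated explicitly that this ball lies in $\F$. Condition (iii) already forces this, and an interior condition is used in the proof of \cite[Lemma 3.2]{Lu17}.
\end{rem}

The posterior is
\[
\Pi_n(df)\propto\exp\Big(-\frac n2|Y_n-G(f)|^2\Big)\pi(f)\,df,
\]
and $\Pi_n^*$ denotes the posterior law of $\sqrt n(f-f_0)$. Put
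\[
\bJ=\nabla G(f_0),\qquad\bSig=(\bJ^T\bJ)^{-1},\qquad\Delta_n=\bJ^{-1}\eta,\qquad\overline\Delta_n=f_0+n^{-1/2}\Delta_n.
\]
Let $s_1\ge\dots\ge s_d$ be the singular values of $\bJ^{-1}$, and define
\begin{equation}\label{eq:delta}
\tau=\max\Big\{\sigma,\sum_{i=1}^ds_i\Big\},\qquad\delta_n=\frac{\sigma\tau}{\sqrt n}.
\end{equation}
Since $1/M\le s_i\le\sigma$, we have
\begin{equation}\label{eq:basic}
1\le M\sigma,\qquad d\le M\tau,\qquad\sigma\le\tau\le d\sigma,\qquad\tr\bSig=\sum_is_i^2\le\sigma\tau .
\end{equation}
The main theorem has the same centre and covariance as the theorem in \cite{Lu17}.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:G} and \ref{as:prior} there is a constant $C$, depending only on $M$, such that for all $d$ and $n$
\[
\E\,\dtv\big(\Pi_n^*,\Nor(\Delta_n,\bSig)\big)=\E\,\dtv\big(\Pi_n,\Nor(\overline\Delta_n,n^{-1}\bSig)\big)\le C\delta_n.
\]
\end{thm}

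Summing the singular values gives the following rates.

\begin{cor}\label{cor:rates}
Under the same assumptions, the expected error is at most $Cd\sigma^2/\sqrt n$. Suppose moreover that $\sigma\asymp s_1$, and fix $\beta>0$.
\begin{itemize}
\item[(i)] If $s_{d+1-k}\asymp k^\beta$, then $\delta_n\asymp d^{2\beta+1}/\sqrt n$.
\item[(ii)] If $s_{d+1-k}\asymp\exp(k^\beta)$, then $\delta_n\asymp d^{\max\{1-\beta,0\}}\exp(2d^\beta)/\sqrt n$.
\end{itemize}
\end{cor}

In these two cases \eqref{eq:lu} is of order $d^{2\beta+3/2}\log d/\sqrt n$ and $d^{\beta+3/2}\exp(2d^\beta)/\sqrt n$, respectively. The next theorem shows that no further improvement is possible under the same assumptions.

\begin{thm}\label{thm:lower}
There are absolute constants $M$ and $c>0$ with the following property. Let $d\ge1$, $n>0$ and $s_1\ge\dots\ge s_d\ge1$, and put
\[
\sigma=2s_1,\qquad\theta=\frac{\sum_is_i^2}{s_1\sum_is_i}.
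\]
Each of the following statements holds for some problem that satisfies Assumptions \ref{as:G} and \ref{as:prior}, has a smooth forward map with $\bJ^{-1}=\diag(s_i)$, and has a uniform prior on a ball.
\begin{itemize}
\item[(i)] With probability at least $1/2$,
\[
\dtv\big(\Pi_n,\Nor(\overline\Delta_n,n^{-1}\bSig)\big)\ge c\min\{1,\delta_n\}.
\]
\item[(ii)] With probability at least $1/2$, every Gaussian measure $\nu$ satisfies
\[
\dtv(\Pi_n,\nu)\ge c\,\theta\min\{1,\delta_n\}.
\]
\end{itemize}
\end{thm}

\begin{rem}
For any prescribed sequence of spectra, $\delta_n\to0$ is therefore necessary and sufficient for the BvM theorem to hold throughout the class. In both cases of Corollary \ref{cor:rates}, $\theta$ is bounded below. The condition then remains necessary even if the mean and covariance may be arbitrary functions of the data. A particular problem can do better than the worst case, as Section \ref{sec:appl} shows.
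\end{rem}

\section{Proof of the Main Result}\label{sec:proof}

\subsection{Lemmas}
We use the following standard facts.
\begin{itemize}
\item[(F1)] If $S$ is locally Lipschitz and injective on a Borel set $D$, then $\int_DF(S(z))|\det\nabla S(z)|\,dz=\int_{S(D)}F$ for $F\ge0$. A real Lipschitz function on a subset of $\R^d$ extends to $\R^d$ with the same Lipschitz constant and the same upper and lower bounds. See \cite[Chapter 3]{EG}.
\item[(F2)] If $F$ is $L$-Lipschitz and $m$ is the mean or a median of $F(V)$, then $\Prob(F(V)>m+t)\le e^{-t^2/(4L^2)}$ for $t>0$. For locally Lipschitz vector fields, $\E|F(V)-\E F(V)|^2\le2\,\E\|\nabla F(V)\|_\HS^2$. See \cite{L01}.
\item[(F3)] For a locally Lipschitz $R:\R^d\to\R^d$,
\[
\E\big(\langle\xi,R(\xi)\rangle-\dv R(\xi)\big)^2\le\E|R(\xi)|^2+\E\|\nabla R(\xi)\|_\HS^2 .
\]
See \cite[Proposition 1.3.1]{Nu06}.
\item[(F4)] A polynomial $P$ of degree at most three satisfies $\E P(\xi)^4\le9^3(\E P(\xi)^2)^2$ \cite[Chapter 5]{J97}. By the Paley-Zygmund inequality, $|P(\xi)|\ge\frac12(\E P(\xi)^2)^{1/2}$ with probability at least an absolute constant $c_1>0$.
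\end{itemize}
The formula in (F1) applies to $G$ on $\F$, because the derivative of a Lipschitz extension of $G|_\F$ equals $\nabla G$ almost everywhere on $\F$. We also note that, for a probability density $g$ and a function $p\ge0$ with $0<\int p<\infty$,
\begin{equation}\label{eq:normalise}
\dtv\Big(p\Big/\!\int p,\ g\Big)\le\frac12\Big|1-\int p\Big|+\frac12\|p-g\|_1\le\|p-g\|_1 .
\end{equation}

The first lemma says that a map which is close to the identity in a Gaussian Sobolev norm almost preserves $\gamma_\eta$. It is a quantitative, finite dimensional use of Ramer's formula \cite{R74}.

\begin{lem}\label{lem:transport}
Let $R:\R^d\to\R^d$ be deterministic and locally Lipschitz, and suppose that $S(z)=z+R(z)$ is injective on a Borel set $D$. Put
\[
g_\eta=(\phi_\eta\circ S)\,|\det\nabla S|\,\one_D,\qquad\varrho^2=\E|R(V)|^2+\E\|\nabla R(V)\|_\HS^2 .
\]
Then the image measure $S_\#\gamma_\eta$ satisfies
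\[
\E\,\dtv(S_\#\gamma_\eta,\gamma_\eta)\le\E\|g_\eta-\phi_\eta\|_1\le2\,\Prob(V\notin D)+10\varrho .
\]
\end{lem}

\begin{proof}
By (F1), the image of $g_\eta$ under $S$ is the restriction of $\gamma_\eta$ to $S(D)$. The mass missing from this restriction is $1-\int g_\eta\le\|g_\eta-\phi_\eta\|_1$, and the first inequality follows from the triangle inequality. Since $\int g_\eta\le1$, we also have
\[
\E\|g_\eta-\phi_\eta\|_1\le2\,\E\int(\phi_\eta-g_\eta)_+=2\,\E\Big(1-\frac{g_\eta}{\phi_\eta}(V)\Big)_+ .
\]
If $\|A\|_\HS\le1/2$, then $|\log\det(\bI+A)-\tr A|\le\sum_{k\ge2}\|A\|_\HS^k/k\le\|A\|_\HS^2$. Hence, when $V\in D$ and $\|\nabla R(V)\|_\HS\le1/2$,
\[
\Big(1-\frac{g_\eta}{\phi_\eta}(V)\Big)_+\le\Big|\log\frac{g_\eta}{\phi_\eta}(V)\Big|
\le\big|\langle\xi,R(V)\rangle-\dv R(V)\big|+\frac12|R(V)|^2+\|\nabla R(V)\|_\HS^2 .
\]
When $\|\nabla R(V)\|_\HS>1/2$, the leftmost expression is at most $1\le4\|\nabla R(V)\|_\HS^2$. Applying (F3) conditionally on $\eta$, we find that its expectation is at most $\Prob(V\notin D)+\varrho+4\varrho^2$. This proves the second inequality for $\varrho\le1$, and it is trivial otherwise.
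\end{proof}

Until the end of Section \ref{sec:upper}, Assumptions \ref{as:G} and \ref{as:prior} are in force and constants depend only on $M$. Define
\[
\rho_0=\frac1{2M^2\sigma}\le\frac1{2M},\qquad B_0=\{|f-f_0|\le\rho_0\},\qquad\ell(f)=\log\frac{|\det\nabla G(f)|}{|\det\bJ|}.
\]
Note that $\tau\rho_0\ge1/(2M^2)$. The nuclear norm enters through the next lemma.

\begin{lem}\label{lem:det}
The map $\nabla G$ is $6M$-Lipschitz on $\{|f-f_0|<1/M\}$, and $\ell$ is $C\tau$-Lipschitz on $B_0$. For $f\in\F\setminus B_0$,
\begin{equation}\label{eq:far}
\log\frac{\pi(f)}{\pi(f_0)}-\ell(f)\le C\tau^2|f-f_0|^2 .
\end{equation}
\end{lem}

\begin{proof}
Write $r(f_1,f_2)=G(f_1)-G(f_2)-\nabla G(f_2)(f_1-f_2)$. Then
\[
(\nabla G(f_1)-\nabla G(f_2))h=r(f_1+h,f_2)-r(f_1+h,f_1)-r(f_1,f_2).
\]
For nearby points $f_1,f_2$ of the open ball and $|h|=|f_1-f_2|$, (A3) bounds the right side by $6M|h|^2$. So $\nabla G$ is locally $6M$-Lipschitz, and by convexity it is $6M$-Lipschitz on the ball.

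Put $\rho=|f-f_0|$. The identity $\nabla G(f)^{-1}=\big(\bI+\nabla G(f)^{-1}(\bJ-\nabla G(f))\big)\bJ^{-1}$ gives
\begin{equation}\label{eq:nuclear}
\|\nabla G(f)^{-1}\|_*\le(1+6M\sigma\rho)\tau\qquad\text{for }\rho<1/M.
\end{equation}
Since $\log|\det(\bI+A)|\le\|A\|_*$, for all $f_1,f_2\in\F$ we have
\begin{equation}\label{eq:logdet}
\ell(f_1)-\ell(f_2)\le\|\nabla G(f_2)^{-1}\|_*\,\|\nabla G(f_1)-\nabla G(f_2)\| .
\end{equation}
These two inequalities prove the Lipschitz bound on $B_0$.

If $\rho_0<\rho<1/M$, they show, together with Assumption \ref{as:prior}(iii), that the left side of \eqref{eq:far} is at most $M\sqrt d\rho+6M\tau\rho(1+6M\sigma\rho)$. This is at most $C\tau^2\rho^2$, by \eqref{eq:basic} and $\tau\rho\ge1/(2M^2)$. If $\rho\ge1/M$, then \eqref{eq:logdet}, (A1) and Assumption \ref{as:prior}(ii) give the bound $Md+2Md\sigma\le C\tau^2\le C\tau^2\rho^2$.
\end{proof}

We now introduce a linear and a nonlinear coordinate,
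\[
z=\sqrt n\,\bJ(f-f_0),\qquad v=\sqrt n\,(G(f)-G(f_0)).
\]
As $f$ ranges over $\F$, they range over compact sets $\Z$ and $K$. Write $x(z)=n^{-1/2}\bJ^{-1}z=f-f_0$. Let $T:\Z\to K$ be the map $z\mapsto v$, and let $H:K\to\F$ be the map $v\mapsto f$. By (A2), $T$ is a bijection and $H$ is $M\sigma n^{-1/2}$-Lipschitz. Moreover $|\det\nabla T(z)|=e^{\ell(f)}$. In the coordinate $z$, the Gaussian measure of Theorem \ref{thm:main} is $\gamma_\eta$. Put
\[
D=\{z:|x(z)|\le\rho_0\},\qquad g_\eta=(\phi_\eta\circ T)\,|\det\nabla T|\,\one_D .
\]

\begin{lem}\label{lem:local}
If $\delta_n\le1$, then $\E\|g_\eta-\phi_\eta\|_1\le C\delta_n$.
\end{lem}

\begin{proof}
Let $\bar x(z)$ be the nearest point to $x(z)$ in the centred ball of radius $\rho_0$, and set $R(z)=\sqrt n\,r(f_0+\bar x(z),f_0)$. Then $T(z)=z+R(z)$ on $D$. The nearest point map is $1$-Lipschitz, so (A3) and Lemma \ref{lem:det} give, almost everywhere,
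\[
|R(z)|\le M\sqrt n\,|x(z)|^2,\qquad\|\nabla R(z)\|_\HS\le6M|x(z)|\,\|\bJ^{-1}\|_\HS .
\]
We have $\|\bJ^{-1}\|_\HS^2=\tr\bSig$, $\E|x(V)|^2=2\tr\bSig/n$ and $\E|x(V)|^4\le12(\tr\bSig/n)^2$. Therefore $\varrho\le C\tr\bSig/\sqrt n\le C\delta_n$. Also
\[
\Prob(V\notin D)\le\frac{2\tr\bSig}{n\rho_0^2}\le\frac{C\sigma^3\tau}n\le C\delta_n^2 .
\]
Now apply Lemma \ref{lem:transport}.
\end{proof}

Let $X:\R^d\to[0,\infty)$ be an $M\sigma n^{-1/2}$-Lipschitz extension of $v\mapsto|H(v)-f_0|$. The local approximation locates the median of $X(V)$, and concentration then gives a global tail bound with no dimensional factor.

\begin{lem}\label{lem:tail}
Let $\rho_1=4\sqrt{\sigma\tau/n}$. If $\delta_n$ is smaller than a constant depending on $M$, then $\rho_1\le\rho_0/2$ and
\[
\Prob(X(V)>\rho_1+t)\le\exp\Big(-\frac{nt^2}{4M^2\sigma^2}\Big)\qquad\text{for all }t>0.
\]
\end{lem}

\begin{proof}
The first claim follows from $\rho_1/\rho_0=8M^2\sqrt{\sigma^3\tau/n}\le8M^2\delta_n$. We have $X(T(z))=|x(z)|$ on $\Z$. Hence (F1), Lemma \ref{lem:local} and Markov's inequality yield
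\[
\Prob(X(V)\le\rho_1)\ge\E\int_{\{|x(z)|\le\rho_1\}}g_\eta\ge\Prob(|x(V)|\le\rho_1)-C\delta_n\ge\frac78-C\delta_n>\frac12 .
\]
So the median of $X(V)$ is at most $\rho_1$, and (F2) applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:upper}

\begin{proof}
Total variation is invariant under affine bijections, so we work in the coordinate $z$. We may assume that $\delta_n$ is smaller than any given constant depending on $M$.

By Lemma \ref{lem:det}, the function $\ell\circ H$ is $C\delta_n$-Lipschitz on $T(D)$ and bounded there in absolute value by $C\tau\rho_0$. Let $\bar\ell$ be an extension to $\R^d$ with the same two properties, and put $m=\E\bar\ell(V)$. Define
\[
W(v)=m-\ell(H(v))+\log\frac{\pi(H(v))}{\pi(f_0)},\qquad v\in K.
\]
The posterior density of $z$ is proportional to
\[
p_\eta(z)=e^m\,\frac{\pi(f_0+x(z))}{\pi(f_0)}\,\phi_\eta(T(z))\,\one_\Z(z)=e^{W(T(z))}\phi_\eta(T(z))\,|\det\nabla T(z)|\,\one_\Z(z).
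\]
By \eqref{eq:normalise} and Lemma \ref{lem:local}, it suffices to show that $\E\|p_\eta-g_\eta\|_1\le C\delta_n$. A change of variables gives
\begin{equation}\label{eq:split}
\E\|p_\eta-g_\eta\|_1=\E\big[|e^{W(V)}-1|;\,V\in T(D)\big]+\E\big[e^{W(V)};\,V\in K\setminus T(D)\big].
\end{equation}

If $V\in T(D)$, Assumption \ref{as:prior}(iii) gives
\[
|W(V)|\le W_0:=|\bar\ell(V)-m|+M\sqrt d\,X(V).
\]
By \eqref{eq:basic}, both $\sqrt d\,\rho_1$ and $\sigma\sqrt{d/n}$ are at most $C\delta_n$. It follows from (F2) and Lemma \ref{lem:tail} that $\Prob(W_0>C\delta_n(1+t))\le3e^{-t^2}$ for $t>0$. The first term in \eqref{eq:split} is therefore at most $\E(e^{W_0}-1)\le C\delta_n$.

For the second term, put $Z=\tau^2X(V)^2$ and $z_0=\tau^2\rho_0^2\ge1/(4M^4)$. Then $|m|\le C\tau\rho_0\le Cz_0$. If $V\in K\setminus T(D)$, we have $Z>z_0$, and \eqref{eq:far} gives $W(V)\le C_1Z$ with $C_1=C_1(M)$. Since $\rho_1\le\rho_0/2$, Lemma \ref{lem:tail} implies
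\[
\Prob(Z>y)\le e^{-\lambda y}\quad\text{for }y\ge z_0,\qquad\lambda=\frac1{16M^2\delta_n^2}.
\]
We may assume that $\lambda\ge2C_1$. The second term in \eqref{eq:split} is then at most
\[
\E[e^{C_1Z};Z>z_0]\le e^{(C_1-\lambda)z_0}+\int_{z_0}^\infty C_1e^{(C_1-\lambda)y}\,dy\le2e^{-\lambda z_0/2}\le C\delta_n .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
As in the lower bounds of \cite{K23}, the error comes from the cubic part of the log posterior. All constants in this subsection are absolute.

\begin{proof}
Put $\bS=\diag(s_i)$ and $t=n^{-1/2}s_1\sum_is_i$. Then $2t\le\delta_n\le4t$ and $\tr\bSig/\sqrt n=\theta t$. We take $f_0=0$.

It suffices to prove the lower bounds $ct$ and $c\theta t$ when $t\le c_0$, for a small constant $c_0\le1$. Indeed, if $t>c_0$, put $\eps=c_0/t$ and take the example $(G_1,\F_1)$ for the noise parameter $n/\eps^2$. The map $G(f)=\eps^{-1}G_1(\eps f)$ on $\eps^{-1}\F_1$ satisfies the assumptions with the same $M$, $\sigma$ and $\bJ$. At noise parameter $n$, its posterior in the coordinate $z$ is that of the example.

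\emph{Step 1: the examples.} Let $B:\R^d\times\R^d\to\R^d$ be symmetric and bilinear, with $|B(y,y')|\le|y||y'|$. The first two derivatives of $y\mapsto B(y,y)/(1+|y|^2)$ are bounded in operator norm by a constant $C_0$. Put $\omega=2C_0s_1$ and
\[
G(f)=\bS^{-1}f+\frac{B(f,f)}{1+\omega^2|f|^2},
\]
and take the uniform prior on the unit ball $\F$. The nonlinear term has Lipschitz constant at most $1/(2s_1)$ and second derivative at most $C_0$. So the assumptions hold with $\sigma=2s_1$, $\bJ=\bS^{-1}$ and an absolute $M$.

Let $R_0(z)=n^{-1/2}B(\bS z,\bS z)$, so that $T(z)=z+R_0(z)/(1+\omega^2|\bS z|^2/n)$. Put $P=\langle\xi,R_0(V)\rangle$. For fixed $\eta$, this is a polynomial of degree at most three in $\xi$.

For (i), choose $B(y,y')=(y_1y'+y_1'y)/2$. Then $P=n^{-1/2}s_1V_1\sum_is_i\xi_iV_i$, and
\[
\E[\xi_1P\mid\eta]=n^{-1/2}s_1\Big(s_1(\eta_1^2+3)+\sum_{i\ge2}s_i\Big)\ge t.
\]
With $\lambda=t$, we therefore have, for every $\eta$ and every constant $Q$,
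\begin{equation}\label{eq:chaos}
\E[(P+Q)^2\mid\eta]\ge\lambda^2 .
\end{equation}

For (ii), let $B(y,y')_i=\sum_{j,k}B_{ijk}y_jy'_k$ with a fully symmetric array. We take $B_{111}=a$ and $B_{ijk}=\pm a/\sqrt d$ for distinct $i,j,k$, and set all other entries to zero. The signs and the constant $a>0$ can be chosen so that $B$ has norm at most one. To see this, choose independent random signs for $i<j<k$. For unit vectors $y,y',y''$, Hoeffding's inequality shows that the sum of $\pm y_iy'_jy''_k$ over distinct triples exceeds $u$ in absolute value with probability at most $2e^{-u^2/12}$. A union bound over triples from a $\frac16$-net of the sphere with at most $13^d$ points gives signs for which this trilinear form has norm at most $C\sqrt d$.

The cubic part of $P$ is $n^{-1/2}\sum B_{ijk}s_js_k\xi_i\xi_j\xi_k$. The functions $(\xi_1^3-3\xi_1)/\sqrt6$ and $\xi_i\xi_j\xi_k$, $i<j<k$, are orthonormal and orthogonal to all polynomials $Q$ of degree at most two. For every such $Q$, Bessel's inequality gives
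\[
\E[(P+Q)^2\mid\eta]\ge\frac{a^2}n\Big(6s_1^4+\frac{4(d-2)_+}d\sum_{j<k}s_j^2s_k^2\Big)\ge\frac{c_2^2(\tr\bSig)^2}n
\]
with a constant $c_2\in(0,1]$. Here we used $(\tr\bSig)^2\le s_1^4+3\sum_{j<k}s_j^2s_k^2$ for $d\ge3$, and $(\tr\bSig)^2\le4s_1^4$ for $d\le2$. So in this example \eqref{eq:chaos} holds with $\lambda=c_2\theta t$, for all $Q$ of degree at most two.

\emph{Step 2: the remainder.} Let $\bar p_\eta$ be the posterior density of $z$. For $V\in\Z$,
\[
\log\frac{\bar p_\eta}{\phi_\eta}(V)=c(\eta)-P+\mathcal E,\qquad|\mathcal E|\le\mathcal E_0:=\frac{\omega^2|\bS V|^2}n|P|+\frac{|\bS V|^4}{2n}.
\]
By (F3), $\E(P-\dv R_0(V))^2\le C(\theta t)^2$. The function $\dv R_0(z)=2n^{-1/2}\tr(B(\bS z,\cdot)\bS)$ is a linear form of norm at most $2t$. Hence $\E P^2\le Ct^2\le C$. Since $s_1^2\le\tr\bSig$, the Cauchy-Schwarz inequality gives $\E\mathcal E_0\le C(\theta t)^2$.

In both examples it follows that $\Prob(\mathcal E_0>\lambda/4)\le Ct$. Also $\Prob(V\notin\Z)\le2\tr\bSig/n\le2t^2$, and $\E\,\dtv(\bar p_\eta,\gamma_\eta)\le Ct$ by Theorem \ref{thm:main}. If $c_0$ is small enough, Markov's inequality shows that with probability at least $1/2$,
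\begin{equation}\label{eq:goodeta}
\Prob(\mathcal E_0>\lambda/4\text{ or }V\notin\Z\mid\eta)\le\frac{c_1}4,\qquad\dtv(\bar p_\eta,\gamma_\eta)\le\frac{c_1}{16}.
\end{equation}

\emph{Step 3: conclusion.} Fix $\eta$ satisfying \eqref{eq:goodeta}. Let $\nu=\gamma_\eta$ in case (i), and let $\nu$ be any Gaussian measure in case (ii). We may assume that $\dtv(\bar p_\eta,\nu)\le c_1/16$, since otherwise there is nothing to prove. Then $\nu$ has a density $h$, and
\[
\gamma_\eta(h<\phi_\eta/2)\le2\,\dtv(\nu,\gamma_\eta)\le c_1/4 .
\]
For $V\in\Z$ we have $\log(\bar p_\eta/h)(V)=-(P+Q)+\mathcal E$, where $Q$ is a polynomial in $\xi$ of degree at most two, constant in case (i). By \eqref{eq:chaos}, (F4) and \eqref{eq:goodeta}, there is a set of $\gamma_\eta$-measure at least $c_1/2$ on which $|\log(\bar p_\eta/h)|\ge\lambda/4$ and $h\ge\phi_\eta/2$. Since $\lambda\le1$, we have $|\bar p_\eta-h|\ge\lambda\phi_\eta/16$ on this set. Thus $\dtv(\bar p_\eta,\nu)\ge c_1\lambda/64$.
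\end{proof}

\section{Application in an Inverse Medium Problem}\label{sec:appl}

\subsection{Forward Model}
We take the model of \cite[Section 4]{Lu17}. The unknown is now called $q$, and $f$ denotes a source term. On $\Omega=[0,1]^2$ consider
\begin{equation}\label{eq:pde}
-\Delta u+qu=f\ \text{ in }(0,1)^2,\qquad u=g\ \text{ on }\partial\Omega,
\end{equation}
where $f\in C(\Omega)$ and $g\in C(\partial\Omega)$ are strictly positive. Fix $0\le q_{\min}<q_{\max}$ and a true coefficient $q_0\in C(\Omega)$ with values in $(q_{\min},q_{\max})$. Let $u_0\in C(\Omega)$ be the corresponding distributional solution. Let $\psi\in C(\Omega)$ solve
\[
-\Delta\psi+q_0\psi=1/u_0\ \text{ in }(0,1)^2,\qquad\psi=0\ \text{ on }\partial\Omega.
\]
Constants in this section may depend on these fixed data.

The interior grid points are $x_i=i/N$ with $i\in\{1,\dots,N-1\}^2$, so $d=(N-1)^2$. Let $\bA$ be the $d\times d$ matrix with entries $4$ on the diagonal, $-1$ for neighbouring sites, and $0$ elsewhere. Let $\bb_i$ be $f(x_i)$ plus $N^2$ times the sum of $g$ over the boundary neighbours of $x_i$. The five-point scheme for \eqref{eq:pde} defines the forward map
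\[
G(\bq)=\bL_\bq^{-1}\bb,\qquad\bL_\bq=N^2\bA+\diag(\bq),\qquad\bq\in\F=[q_{\min},q_{\max}]^d .
\]
Write $\bq_0=(q_0(x_i))_i$, $\bL=\bL_{\bq_0}$ and $\bu=G(\bq_0)$. Products, quotients and powers of vectors are taken entrywise. The next lemma collects standard properties of the scheme, most of which also appear in \cite{Lu17}.

\begin{lem}\label{lem:forward}
There are constants $c_*,C>0$ such that for all $N$ and $\bq\in\F$:
\begin{itemize}
\item[(i)] $\|\bL_\bq\|\le Cd$ and $\|\bL_\bq^{-1}\|_\HS\le C$, and $\bq\mapsto\log\det\bL_\bq$ is $C$-Lipschitz on $\F$;
\item[(ii)] $c_*\le G(\bq)_i\le C$ for all $i$, and $\nabla G(\bq)=-\bL_\bq^{-1}\diag(G(\bq))$;
\item[(iii)] $\max_i|\bu_i-u_0(x_i)|\to0$ and $\max_i|(\bL^{-1}\bu^{-1})_i-\psi(x_i)|\to0$ as $N\to\infty$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The eigenvalues of $N^2\bA$ are $4N^2(\sin^2\frac{j\pi}{2N}+\sin^2\frac{k\pi}{2N})$ for $1\le j,k<N$. They lie between $4(j^2+k^2)$ and $8N^2$, and $\sum_{j,k\ge1}(j^2+k^2)^{-2}<\infty$. Since $0\le\diag(\bq)\le q_{\max}\bI$, the norm bounds follow. The gradient of $\log\det\bL_\bq$ is the diagonal of $\bL_\bq^{-1}$, whose norm is at most $\|\bL_\bq^{-1}\|_\HS$.

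(ii) Let $\Delta^{(N)}$ be the five-point Laplacian. The discrete maximum principle, with the barrier $y_1(1-y_1)/2$ for $y\in\Omega$, shows that every grid function $w$ satisfies
\begin{equation}\label{eq:maxprinciple}
\max|w|\le\max_{\partial\Omega}|w|+\tfrac18\max|(-\Delta^{(N)}+\bq)w| .
\end{equation}
This gives the upper bound. The constant $c_*=\min\{\min g,\min f/q_{\max}\}$ is a subsolution, which gives the lower bound. Differentiating $\bL_\bq G(\bq)=\bb$ gives the formula for $\nabla G$.

(iii) Let $w$ be $u_0$ or $\psi$. Both $w$ and $\Delta w$ are continuous up to the boundary. Dilating about the centre of $\Omega$ and mollifying, we obtain $\tilde w\in C^\infty(\Omega)$ with $\|w-\tilde w\|_\infty+\|\Delta w-\Delta\tilde w\|_\infty$ arbitrarily small. Moreover $\Delta^{(N)}\tilde w-\Delta\tilde w\to0$ uniformly on the grid. Apply \eqref{eq:maxprinciple} to the difference between $\tilde w$ and the discrete solution, first for $u_0$ and then for $\psi$.
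\end{proof}

Put $\eps=n^{-1/2}$. As before we use the coordinate $v=\sqrt n(G(\bq)-\bu)$, which ranges over a compact set $K$. We write $w=\bu+\eps v$. With $e_i$ the coordinate vectors, define
\begin{align*}
a_i^-&=(\bq_{0,i}-q_{\min})\bu_i,& y_i^-&=(N^2\bA+q_{\min}\bI)e_i,\\
a_i^+&=(q_{\max}-\bq_{0,i})\bu_i,& y_i^+&=-(N^2\bA+q_{\max}\bI)e_i.
\end{align*}
Then $|y_i^\pm|\le\sqrt{20}N^2+q_{\max}$. If $i$ has four interior neighbours, then also $|y_i^\pm|\ge\sqrt{20}N^2$.

\begin{lem}\label{lem:range}
The set $K$ is the convex polytope
\[
K=\{v:\ \eps\langle y_i^\pm,v\rangle\le a_i^\pm\text{ for all $i$ and both signs}\}.
\]
The parameter corresponding to $v\in K$ is
\begin{equation}\label{eq:inverse}
H(v)=\frac{\bb-N^2\bA w}w=\bq_0-\frac{\eps\,\bL v}w .
\end{equation}
The map $H$ is $C\eps d$-Lipschitz on $K$, and
\begin{equation}\label{eq:faces}
(H_i(v)-q_{\min})w_i=a_i^--\eps\langle y_i^-,v\rangle,\qquad(q_{\max}-H_i(v))w_i=a_i^+-\eps\langle y_i^+,v\rangle .
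\end{equation}
\end{lem}

\begin{proof}
The equation $w=G(\bq)$ says that $\bq w=\bb-N^2\bA w$. It has a solution $\bq\in\F$ exactly when $q_{\min}w\le\bb-N^2\bA w\le q_{\max}w$ entrywise, and in that case $w\ge c_*$. Substituting $\bb=\bL\bu$ gives the description of $K$, together with \eqref{eq:inverse} and \eqref{eq:faces}. Finally, $\nabla H(v)=-\eps\diag(w)^{-1}\bL_{H(v)}$ has norm at most $C\eps d$ on the convex set $K$.
\end{proof}

\subsection{Bayesian Inverse Problem}
The data are $Y_n=G(\bq_0)+n^{-1/2}\eta$. The following condition describes the same priors as \cite[Assumptions 4.3]{Lu17}.

\begin{assumptions}\label{as:product}
The prior density is $\prod_i\pi_i(\bq_i)$. Each $\pi_i$ is a density on $[q_{\min},q_{\max}]$ whose logarithm is $\Lambda$-Lipschitz, for a fixed $\Lambda\ge0$.
\end{assumptions}

The uniform prior is the case $\Lambda=0$. Lu verified Assumptions \ref{as:G} for this model with $\sigma\asymp d$ \cite[Lemma 4.2]{Lu17}, so Theorem \ref{thm:main} gives the rate $d^3/\sqrt n$. Much more follows if Lemma \ref{lem:transport} is applied directly to \eqref{eq:inverse}. Define $\bJ$, $\bSig$ and $\overline\Delta_n$ as in Section \ref{sec:setup}, with $\bq_0$ in place of $f_0$. Define also the corrected centre
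\[
\widetilde\Delta_n=\overline\Delta_n+\frac{8N^2}n\,\bu^{-2}
\]
and the critical noise parameter
\[
n_c=\frac{80}{\kappa^2}\,d^2\log d,\qquad\kappa=\min_{x\in\Omega}\Big(u_0(x)\min\{q_0(x)-q_{\min},\ q_{\max}-q_0(x)\}\Big)>0 .
\]

\begin{thm}\label{thm:medium}
Let Assumptions \ref{as:product} hold, fix $\alpha\in(0,1)$, and let $d\to\infty$ with $n=n(d)>0$.
\begin{itemize}
\item[(i)] If $n\ge(1+\alpha)n_c$, then, with a constant that may depend on $\alpha$,
\[
\E\,\dtv\big(\Pi_n,\Nor(\widetilde\Delta_n,n^{-1}\bSig)\big)\le C\,\frac{d+\Lambda d^{3/2}}{\sqrt n}.
\]
\item[(ii)] The effect of the correction is
\[
\dtv\big(\Nor(\widetilde\Delta_n,n^{-1}\bSig),\Nor(\overline\Delta_n,n^{-1}\bSig)\big)=2\Phi\Big((4+o(1))\|\psi\|_{L^2(\Omega)}\sqrt{d^3/n}\Big)-1 .
\]
\item[(iii)] If $n\le(1-\alpha)n_c$, then $\inf_\nu\dtv(\Pi_n,\nu)\to1$ in probability, where the infimum is over all Gaussian measures on $\R^d$.
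\end{itemize}
\end{thm}

For the uniform prior, the limiting distance from the posterior to the set of Gaussian measures thus jumps from one to zero as $n/n_c$ passes through $1$. We make no claim about the window $n/n_c\to1$. For the centre used in \cite{Lu17}, parts (i) and (ii) and the triangle inequality give the following.

\begin{cor}\label{cor:medium}
Under Assumptions \ref{as:product}, if $d\to\infty$ and $d^3/n\to0$, then
\[
\E\,\dtv\big(\Pi_n,\Nor(\overline\Delta_n,n^{-1}\bSig)\big)\le C\sqrt{d^3/n}.
\]
The condition $d^3/n\to0$ cannot be weakened. For the uniform prior, if $n\ge(1+\alpha)n_c$ and $\sqrt{d^3/n}\to\omega\in(0,\infty]$, then
\[
\dtv\big(\Pi_n,\Nor(\overline\Delta_n,n^{-1}\bSig)\big)\to2\Phi\big(4\omega\|\psi\|_{L^2(\Omega)}\big)-1>0\quad\text{in probability.}
\]
\end{cor}

\subsection{Proof of Theorem \ref{thm:medium}}
By Lemma \ref{lem:forward}(ii), the posterior density of $v$ is proportional to $e^{W}\phi_\eta\one_K$, where now
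\begin{equation}\label{eq:weight}
W(v)=\sum_i\log\pi_i(H_i(v))+\log\det\bL_{H(v)}-\sum_i\log w_i .
\end{equation}

\begin{proof}[Proof of (i) and (ii)]
For (i) we may assume that $\delta:=\eps d(1+\Lambda\sqrt d)\le1$ and that $d$ is large.

\emph{Step 1: the posterior of $v$.} By Lemma \ref{lem:forward}(iii), $a_i^\pm\ge\kappa-o(1)$ uniformly in $i$. Also $|y_i^\pm|^2\le(20+o(1))d^2$. A union bound over the $2d$ inequalities defining $K$ gives
\begin{equation}\label{eq:outside}
\Prob(V\notin K)\le2d\exp\Big(-(1-o(1))\frac{\kappa^2n}{80d^2}\Big)\le2e^{-cn/d^2}\le C\eps d,
\end{equation}
where the second step uses $n\ge(1+\alpha)n_c$.

By Lemmas \ref{lem:forward} and \ref{lem:range}, the three terms in \eqref{eq:weight} are Lipschitz on $K$, with constants $C\Lambda\eps d^{3/2}$, $C\eps d$ and $C\eps\sqrt d$. Extend $W$ to a $C\delta$-Lipschitz function on $\R^d$, and put $m=\E W(V)$. By \eqref{eq:normalise} and (F2), the expected total variation distance between the posterior of $v$ and $\gamma_\eta$ is at most
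\begin{equation}\label{eq:vposterior}
\E|e^{W(V)-m}-1|+\Prob(V\notin K)\le C\delta .
\end{equation}

\emph{Step 2: return to the linear coordinate.} Let $z=\sqrt n\,\bJ(\bq-\bq_0)$. Since $\bJ=-\bL^{-1}\diag(\bu)$, formula \eqref{eq:inverse} shows that for $v\in K$
\[
z=v-F(v),\qquad F(v)=\bL^{-1}\big(\chi(v)\,\bL v\big),\qquad\chi_i(v)=\frac{\eps v_i}{\max\{\bu_i+\eps v_i,c_*\}}.
\]
These formulas define a locally Lipschitz map $F$ on all of $\R^d$. The function $\chi_i$ depends only on $v_i$. Writing $\chi_i'$ for its derivative, we have almost everywhere
\[
|\chi_i|\le C\eps|v_i|,\qquad|\chi_i'|\le C\eps,\qquad|\chi_i-\eps v_i/\bu_i|\le C\eps^2v_i^2,
\]
and
\[
\nabla F(v)=\bL^{-1}\diag\big(\chi'(v)\,\bL v\big)+\bL^{-1}\diag(\chi(v))\,\bL .
\]
For any random vector $\zeta$,
\[
\E\|\bL^{-1}\diag(\zeta)\|_\HS^2=\sum_i|\bL^{-1}e_i|^2\,\E\zeta_i^2\le C\max_i\E\zeta_i^2 .
\]
Since $\E(\bL V)_i^2\le Cd^2$ and $\|\bL\|\le Cd$, it follows that
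\begin{equation}\label{eq:gradF}
\E\|\nabla F(V)\|_\HS^2\le C\eps^2d^2 .
\end{equation}
The coordinates of $V$ are independent and centred, so
\[
\E[\chi_i(V)(\bL V)_i]=(4N^2+\bq_{0,i})\,\E[\chi_i(V)V_i]=\frac{8N^2\eps}{\bu_i}+O(\eps+d\eps^2).
\]
Put $\mu=8N^2\eps\,\bL^{-1}\bu^{-1}$. Then $|\E F(V)-\mu|\le C\sqrt d(\eps+d\eps^2)\le C\eps d$. By \eqref{eq:gradF} and the Poincar\'e inequality in (F2), the field $R=\mu-F$ has $\varrho\le C\eps d$ in the notation of Lemma \ref{lem:transport}.

The map $S(v)=v+R(v)$ equals $z+\mu$ on $K$, and is therefore injective there. Lemma \ref{lem:transport} with $D=K$ and \eqref{eq:outside} give $\E\,\dtv(S_\#\gamma_\eta,\gamma_\eta)\le C\eps d$. Combined with \eqref{eq:vposterior}, this shows that the posterior of $z$ is within expected distance $C\delta$ of $\Nor(\eta-\mu,\bI)$. Now $\bq=\bq_0+\eps\bJ^{-1}z$ and $-\eps\bJ^{-1}\mu=8N^2\eps^2\bu^{-2}$, which proves (i).

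For any $n$, the distance in (ii) equals $\dtv(\Nor(-\mu,\bI),\Nor(0,\bI))=2\Phi(|\mu|/2)-1$. Lemma \ref{lem:forward}(iii) gives $|\mu|=(8+o(1))N^3\eps\|\psi\|_{L^2(\Omega)}$, which proves (ii).
\end{proof}

For (iii) we use Nazarov's inequality \cite{Na03} in the form of \cite[Theorem 1]{CCK17}. If $\zeta$ is a centred Gaussian vector in $\R^p$ whose coordinates have unit variance, then for all $y\in\R^p$ and $t>0$,
\begin{equation}\label{eq:nazarov}
\Prob(\zeta_j\le y_j+t\text{ for all }j)-\Prob(\zeta_j\le y_j\text{ for all }j)\le t\big(\sqrt{2\log p}+2\big).
\end{equation}

\begin{proof}[Proof of (iii)]
For each Gaussian measure $\nu$ we construct a set that is nearly null for $\nu$ and has nearly full posterior mass. All estimates are uniform in $\nu$.

\emph{Step 1: the set.} A degenerate Gaussian measure is singular to $\Pi_n$, so we may assume that the coordinates of $\nu$ have means $m_k$ and standard deviations $r_k>0$. Let $\mathcal R_k$ be the set of $x\in[q_{\min},q_{\max}]$ such that
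\[
\min\{x-q_{\min},\,q_{\max}-x\}<\frac{r_k}{\log d}\qquad\text{or}\qquad|x-m_k|>2r_k\sqrt{\log d}.
\]
Let $\mathcal R=\{\bq\in\F:\bq_k\in\mathcal R_k\text{ for some }k\}$. Apply \eqref{eq:nazarov} to the $2d$ variables $\pm(\bq_k-m_k)/r_k$ for the first condition, and a union bound for the second. This gives
\begin{equation}\label{eq:nusmall}
\nu(\mathcal R)\le\frac{\sqrt{2\log(2d)}+2}{\log d}+\frac2d\to0 .
\end{equation}

Consider a subinterval of $[q_{\min},q_{\max}]$ that has $q_{\min}$ or $q_{\max}$ as an endpoint. We claim that $\mathcal R_k$ occupies at least a fraction $\frac18(\log d)^{-3/2}$ of it. If its length is at most $8r_k\sqrt{\log d}$, the first condition provides this fraction. If it is longer, the second condition holds on at least half of it.

\emph{Step 2: sites at which the noise points towards the boundary.} By Lemma \ref{lem:forward}(iii) and the definition of $\kappa$, we can fix a sign $\pm$ and an open square $\Omega'$ with closure in $(0,1)^2$ such that, for large $N$,
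\[
(a_i^\pm)^2\le\kappa^2\,\frac{1-\alpha/2}{1-\alpha}\qquad\text{whenever }x_i\in\Omega'.
\]
Let $\mathcal I$ be the set of these sites $i$ whose two components are both multiples of $5$. Then $|\mathcal I|\ge cd$. The unit vectors $\hat y_i=y_i^\pm/|y_i^\pm|$, $i\in\mathcal I$, have disjoint supports. Put $\lambda=\sqrt{(4-2\alpha)\log d}$. From $n\le(1-\alpha)n_c$, $|y_i^\pm|\ge\sqrt{20}\,d$ and \eqref{eq:faces}, we obtain
\begin{equation}\label{eq:slab}
-C\sqrt{\log d}\le\langle\hat y_i,v\rangle\le\lambda\qquad\text{for all }v\in K,\ i\in\mathcal I .
\end{equation}
Let
\[
\mathcal I_\eta=\{i\in\mathcal I:\ \lambda/2\le\langle\hat y_i,\eta\rangle\le\lambda/2+1\}.
\]
Its cardinality is binomial, with mean at least $cd\,e^{-(\lambda/2+1)^2/2}=d^{1/2+\alpha/4-o(1)}$. Hence $|\mathcal I_\eta|\ge\sqrt d$ with probability tending to one. Fix such an $\eta$.

\emph{Step 3: one site.} For $i\in\mathcal I_\eta$, let $\mathcal B_i$ be the set of $13$ sites at lattice distance at most two from $i$. These sets are disjoint. Let $E_i$ be the event that $\bq_k\in\mathcal R_k$ for some $k\in\mathcal B_i$.

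Condition the posterior on the projection of $v$ onto $\hat y_i^\perp$. The remaining variable $t=\langle\hat y_i,v\rangle$ ranges over an interval $I=[t_0,t_1]$, which almost surely has positive length. Along this line only five entries of $w$ change, and $H_k(v)$ changes only for $k\in\mathcal B_i$. By Lemma \ref{lem:forward} and Assumptions \ref{as:product}, the function $W$ in \eqref{eq:weight} varies by at most a constant on $I$. Up to constant factors, the conditional density of $t$ is therefore that of $\Nor(m,1)$ conditioned on $I$, where $m=\langle\hat y_i,\eta\rangle$.

Let $I'=I\cap[t_1-1,t_1]$. By \eqref{eq:slab}, we have $t_1-m\le\lambda/2$, $|t_1-m|\le C\sqrt{\log d}$ and $|I|\le C\sqrt{\log d}\,|I'|$. For $t\in I'$,
\[
e^{-(t-m)^2/2}\ge e^{-C\sqrt{\log d}}\,e^{-(t_1-m)^2/2}\ge e^{-C\sqrt{\log d}}\,e^{-\lambda^2/8}\max_{s\le t_1}e^{-(s-m)^2/2}.
\]
Since $e^{-\lambda^2/8}=d^{-1/2+\alpha/4}$, the conditional density on $I'$ is at least
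\begin{equation}\label{eq:density}
d^{-1/2+\alpha/4-o(1)}/|I'| .
\end{equation}

At $t=t_1$, one of the inequalities defining $K$ that vary along the line becomes an equality. By \eqref{eq:faces}, there is $k\in\mathcal B_i$ such that $H_k\in\{q_{\min},q_{\max}\}$ at $t_1$. By \eqref{eq:inverse}, $H_k$ is a quotient of affine functions of $t$, with denominator $w_k\in[c_*,C]$. Its derivative in $t$ is thus a constant divided by $w_k^2$. If this constant is zero, then $H_k\in\mathcal R_k$ on all of $I'$. Otherwise $H_k$ is monotone, and the ratio of any two values of its derivative is bounded. The claim in Step 1, applied to the interval $H_k(I')$, then shows that $H_k\in\mathcal R_k$ on at least a fraction $c(\log d)^{-3/2}$ of $I'$. In both cases \eqref{eq:density} implies that, for large $d$,
\begin{equation}\label{eq:onesite}
\Pi_n\big(E_i\mid\text{the projection of $v$ onto }\hat y_i^\perp\big)\ge d^{-1/2+\alpha/8}.
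\end{equation}

\emph{Step 4: all sites.} For $j\in\mathcal I_\eta\setminus\{i\}$, the event $E_j$ is determined by the projection of $v$ onto $\hat y_i^\perp$, because $\mathcal B_i\cap\mathcal B_j=\emptyset$. Applying \eqref{eq:onesite} to one site after another gives
\[
1-\Pi_n(\mathcal R)\le\Pi_n\Big(\bigcap_{i\in\mathcal I_\eta}E_i^c\Big)\le\big(1-d^{-1/2+\alpha/8}\big)^{\sqrt d}\le\exp(-d^{\alpha/8}).
\]
The event $|\mathcal I_\eta|\ge\sqrt d$ does not depend on $\nu$. Together with \eqref{eq:nusmall}, this proves (iii).
\end{proof}

\end{document}
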